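# Large Deformation Matching with the Energy Distance Kernel: Density of Diffeomorphic Flows and Slicing Uniformly in the Number of Points.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity fields of finite Energy-Distance (ED) norm are only Hölder continuous, and their trajectories can merge and branch. We prove that inexact matching with these fields is nevertheless stable in every dimension $d\ge2$, without regularization. First, any probability measure on the trajectories of a finite-energy field that does not split the atoms of its source is a limit of flows of diffeomorphisms, with strong convergence of the fields. This holds for every homogeneous Sobolev order $d/2<s<d/2+1$. Second, for bounded point clouds in a fixed dimension and a Lipschitz loss, the number of slices needed to approximate the optimal value of the continuous-time ED problem within $\varepsilon$ does not depend on the number of points. Our bound on it is doubly exponential in $\varepsilon^{-3}$. Last, the numbers of points and of slices may tend to infinity at arbitrary rates. For a source without atoms, the limiting value is the infimum over diffeomorphisms.

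## 1. Introduction

Large deformation diffeomorphic metric mapping (LDDMM) registers a source measure $\mu$ by minimizing
$$\int_0^1\|v_t\|_V^2\,dt+\mathcal L(\psi_{1\#}\mu),$$
where $\psi$ is the flow of $v$ and $\mathcal L$ measures the discrepancy with a target. The theory assumes that $V$ is admissible, that is, embedded in $C^1$ [Tro98, You10]. Grönwall's lemma then makes the flow depend continuously on the field and on the starting point. This is what allows one to approximate the kernel, or to replace $\mu$ by a sample [DGL23].

Boufadene, Feydy and Vialard [BFV25] proposed the Energy-Distance kernel $K(x)=-|x|$ for this problem. It has no scale parameter. Following [HWAH24], it can be replaced by an average of $P$ one-dimensional slices, each evaluated on $n$ points in $O(n\log n)$ operations. Its space $\dot H^{(d+1)/2}$ is not admissible, and points can collide at finite cost (see also [HPS25]). For this reason, [BFV25] develops two regularized models. Its experiments solve the unregularized problem, and the results stabilize as $P$ grows.

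Two questions remain. Does the unregularized problem describe diffeomorphic registration, or do collisions offer shortcuts that no diffeomorphism can imitate? And can $P$ stay fixed as $n$ grows, as the $O(n\log n)$ complexity requires?

**Main contribution:** We answer both questions for $d\ge2$, with no smallness assumption on the deformation or the loss, and no assumption on the minimizers.

- *Density of diffeomorphic flows* (Theorem 3.1). Let $v\in L^2([0,1],\dot H^s)$, with $d/2<s<d/2+1$. Every probability measure on its trajectories that does not split atoms is a limit of flows of smooth fields converging strongly to $v$.
- *Stability, uniformly in $n$* (Theorem 4.1). An ED deformation of bounded length of a bounded cloud can be reproduced after perturbing the cloud and slicing the kernel. The increase in length and the mean error on the endpoints are small, independently of $n$. For Lipschitz losses, a number of slices independent of $n$ therefore gives the optimal value within $\varepsilon$.
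- *The limit of large clouds* (Theorem 5.1). For bounded clouds converging to $\mu$ and a loss that is Lipschitz in the Wasserstein distance $W_1$, the optimal values converge whatever the relative growth of $n$ and $P$. If $\mu$ has no atom, the limit is the infimum over diffeomorphisms.

The first result is an analogue of Shnirelman's density theorem [Shn94] for Brenier's generalized incompressible flows [Bre89]. The closest result we know for right-invariant Sobolev metrics is the tight relaxation of the $H^1$ metric on an interval [DNTV19], which relies on monotonicity. For particular rough fields, it is known that different smoothings select different solutions [CCS20]. Here every solution that does not split atoms is selected, for every field of the class. As for slicing, the bounds of [HWAH24, BFV25] concern a single evaluation of the kernel. The bound of [BFV25] is proportional to the total variation of the momentum, which the energy does not control.

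**Main challenges:** There is no Grönwall estimate, since a single point can have a whole ball of futures. The DiPerna–Lions theory [DL89] does not apply either, since a ball can be compressed to a point. Finally, the sliced and exact metrics are not comparable uniformly in $n$: every finitely sliced kernel is degenerate on some cloud.

We use a dichotomy (Theorem 2.3). Up to a small mass, a trajectory is either stable, or it visits a small family of balls before its perturbations have had time to escape from them. Inside these balls, points can be rearranged arbitrarily at a small total cost, whatever their number. The perturbed points can then be put back on their intended trajectories.

Two known ideas enter the proof. We measure the separation of trajectories on a logarithmic scale as in [CD08], using information on only one of them as in [CC21]. We make rearrangements cheap by conjugating them with a contraction, as Bauer and Maor do to bound the diameter of diffeomorphism groups [BM21].

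**Structure of the paper:** We first set up the matching problem. Section 2 proves the dichotomy, and Section 3 deduces the density of diffeomorphic flows. Section 4 treats the sliced kernel, and Section 5 the limit of large clouds.

**Perspectives:** Our bound on $P$ is doubly exponential in $\varepsilon^{-3}$. It settles the dependence on $n$, but it is not a practical prescription, and we do not know whether a polynomial bound holds. We work in continuous time and do not bound the number of time steps or of optimization steps. Endpoints are controlled in the mean, so exact matching is not covered.

### 1.1. Large deformations without admissibility.

Throughout, $d\ge2$, $0<\alpha<2$, $\beta=2-\alpha$ and $s=(d+\alpha)/2$. Unless stated otherwise, constants $C$ depend only on $d$ and $\alpha$. We write $B_R$ for the closed ball of radius $R$ centered at $0$.

**1.1.1. Kernels and velocity spaces.** We use the Riesz kernels $K^\alpha(x)=-|x|^\alpha$, with $K=K^1$. For a probability measure $\sigma$ on the unit sphere, we set
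$$K_\sigma(x)=-c_d\int|\theta\cdot x|\,d\sigma(\theta),\qquad \operatorname{err}(\sigma)=\max_{|x|=1}|K_\sigma(x)-K(x)|,$$
where $c_d$ is such that the uniform measure gives $K$. Slicing with $P$ directions corresponds to $\sigma=\frac1P\sum_p\delta_{\theta_p}$. In estimates involving $K_\sigma$, we take $\alpha=\beta=1$ and assume $\operatorname{err}(\sigma)\le1/2$.

Let $k$ be one of these kernels. A *momentum* is a finite sum $\Gamma=\sum_ip_i\delta_{x_i}$ with $p_i\in\mathbb R^d$ and $\sum_ip_i=0$. Its energy is
$$|\Gamma|_k^2=\sum_{i,j}p_i\cdot p_j\,k(x_i-x_j)\ge0.$$
For $F\subset\mathbb R^d$ and $v:F\to\mathbb R^d$, let $\|v\|_{k,F}$ be the least $A$ such that $|\sum_ip_i\cdot v(x_i)|\le A|\Gamma|_k$ for all momenta carried by $F$. We omit $F$ when $F=\mathbb R^d$, and we omit $k$ for Riesz kernels. These seminorms vanish on constants, so translations are free.

Testing with two points gives
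$$|v(x)-v(y)|\le2\|v\|_k\,|x-y|^{\alpha/2}.\tag{1.1}$$
If $F$ is finite and $\|v\|_{k,F}<\infty$, Riesz representation gives a *minimal extension* $k\star\Gamma+b$ of $v$, whose seminorm is $\|v\|_{k,F}$. It is computed by a pseudo-inverse, so it is a Borel function of the points and the values.

For $k=K^\alpha$, the fields of finite seminorm form the Beppo-Levi space $V^\alpha$ of continuous fields with $\nabla v\in\dot H^{s-1}$, and $\|v\|$ is a constant multiple of $\|\nabla v\|_{\dot H^{s-1}}$ [Duc77], [Wen05, Chapter 10]. Interpolation between $L^2$ and $\dot H^d$ gives the following bound. If the support of a smooth field $f$ has volume at most $Mr^d$, and $|\nabla^mf|\le Ar^{-m}$ for $0\le m\le d$, then
$$\|f\|\le CA\sqrt M\,r^{-\alpha/2}.\tag{1.2}$$

**1.1.2. Trajectories and generalized flows.** A *$k$-field* is a map $v_t(x)$, measurable in $t\in[0,1]$ and continuous in $x$, such that $t\mapsto v_t(0)$ is integrable and
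$$\operatorname{len}(v)=\int_0^1\|v_t\|_k\,dt<\infty.$$
A *trajectory* is an absolutely continuous solution of $\dot\gamma=v_t(\gamma)$. By Carathéodory's theorem, at least one starts from each point. By (1.1), any two trajectories satisfy
$$|\gamma(t)-\gamma'(t)|^{\beta/2}\le|\gamma(0)-\gamma'(0)|^{\beta/2}+2\operatorname{len}(v).\tag{1.3}$$

We will use two normalizations.

- **(N1)** Let $z$ be a trajectory starting from $0$. Replacing $v_t(x)$ by $v_t(x+z(t))-v_t(z(t))$ gives $v_t(0)=0$. It preserves the length and the starting points, and translates all endpoints by the same vector.
- **(N2)** For $\zeta>0$, a time change with speed proportional to $\|v_t\|_k+\zeta$ gives $\|v_t\|_k\le\operatorname{len}(v)+\zeta$ almost everywhere. Squared lengths can therefore replace energies in all infima.

A field is *regular* if it is smooth in $x$ and $\int_0^1\|\nabla^mv_t\|_\infty dt<\infty$ for all $m\ge1$. Its flow consists of smooth bi-Lipschitz diffeomorphisms.

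A *generalized flow* is a pair $(v,\eta)$, where $\eta$ is a probability measure on $C([0,1],\mathbb R^d)$ concentrated on trajectories of $v$. Its marginal at time $t$ is denoted by $\eta_t$.

**Example 1.1 (Collapse and branching).** Let $0<\kappa<\beta/2$ and $v(x)=\chi(x)\,x/|x|^\kappa$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Applying (1.2) on dyadic annuli shows that $v\in V^\alpha$. Near the origin, all the curves $(\kappa(t-t_0)_+)^{1/\kappa}e$ with $|e|=1$ are trajectories. Following $-v$ and then $v$ therefore joins every point of a small ball to every other one.

**1.1.3. The matching problem on point clouds.** For $X,Y\in(\mathbb R^d)^n$, let $d_\sigma(X,Y)$ be the infimum of the lengths of the $K_\sigma$-fields that have a trajectory from $x_i$ to $y_i$ for each $i$. Collisions are allowed, as in the unregularized problem of [BFV25]. By minimal extension, it is enough to consider the dynamics
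$$\dot x_i=\sum_jK_\sigma(x_i-x_j)p_j+b,\qquad\sum_jp_j=0.$$
Reversal and concatenation show that $d_\sigma$ is a pseudo-distance. We set
$$|X-Y|_1=\frac1n\sum_i|x_i-y_i|,\qquad E_\sigma(X)=\inf_Y\ d_\sigma(X,Y)^2+\mathcal L(Y),$$
and write $E(X)$ when $\sigma$ is uniform.

## 2. Oscillation of velocity fields and concentration of trajectories.

In this section the kernel is $K^\alpha$. For $v\in V^\alpha$, we write
$$\omega_v(x,\rho)=\sup_{|y-x|\le\rho}|v(y)-v(x)|.$$

### 2.1. A dyadic estimate.

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the one containing $x$. The closed concentric triple of $Q$ is denoted by $3Q$.

**Lemma 2.1.** *For $v\in V^\alpha$, there are numbers $b_Q\ge0$ such that*
$$\sum_{j\ge1}2^{-j\beta}\sum_{Q\in\mathcal D_j}b_Q^2\le C\|v\|^2$$
*and, for all $x\in\mathbb R^d$ and $0<\rho\le1/2$,*
$$\omega_v(x,\rho)\le\rho\Big(C\|v\|+\sum_{j\ge1,\ 2^{-j}\ge\rho}b_{Q_j(x)}\Big).$$

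*Proof.* Take a Littlewood–Paley decomposition $v=v^0+\sum_{j\ge1}v^j$. Here $v^0$ has spectrum in $\{|\xi|\le2\}$, and $v^j$ in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. The series converges uniformly by (1.1). The numbers $f_j=2^{js}\|v^j\|_{L^2}$ satisfy $\sum_{j\ge1}f_j^2\le C\|v\|^2$. Since $2(s-1)<d$, the Cauchy–Schwarz inequality in Fourier variables gives $\|\nabla v^0\|_\infty\le C\|v\|$.

The Sobolev embedding on each cube and Bernstein's inequality give
$$\sum_{Q\in\mathcal D_j}\sup_{3Q}\big(|v^j|^2+2^{-2j}|\nabla v^j|^2\big)\le C2^{jd}\|v^j\|_{L^2}^2=C2^{-j\alpha}f_j^2.$$
The same bound holds for the sum over $Q\in\mathcal D_i$ with $i\le j$, because the sets $3Q$ have bounded overlap and are unions of closed cubes of $\mathcal D_j$.

For $Q\in\mathcal D_i$, define
$$b_Q=\sup_{3Q}|\nabla v^i|+2^{i+2}\sum_{j>i}\sup_{3Q}|v^j|.$$
Minkowski's inequality and $\alpha+\beta=2$ yield
$$\Big(2^{-i\beta}\sum_{Q\in\mathcal D_i}b_Q^2\Big)^{1/2}\le C\sum_{j\ge i}2^{(i-j)\alpha/2}f_j.$$
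Young's inequality proves the first claim.

For the second, choose $i\ge1$ with $2^{-i-1}<\rho\le2^{-i}$. If $|y-x|\le\rho$, the segment $[x,y]$ lies in $3Q_j(x)$ for all $j\le i$. We bound the increment of $v^j$ by its gradient when $j\le i$, and by $2\sup_{3Q_i(x)}|v^j|$ when $j>i$. Since $2\le2^{i+2}\rho$, the claim follows. ∎

Consider now finitely many points $x_a$, with radii $\rho_a$ and weights $m_a\ge0$. We say that $Q\in\mathcal D_j$ *captures* $a$ if $x_a\in Q$ and $\rho_a\le2^{-j}$. Let $m(Q)$ be the weight captured by $Q$. The *concentration* of the family is
$$\Theta=\sup\frac{m(Q_1)+\dots+m(Q_M)}{(M2^{-j\beta})^{1/2}},$$
where the supremum is over $j,M\ge1$ and distinct cubes $Q_1,\dots,Q_M\in\mathcal D_j$. Up to a constant, the denominator will be the cost of a rearrangement in these cubes.

**Proposition 2.2 (Oscillation forces concentration).** *Let $\Lambda\ge1$, and suppose that $\exp(-e^\Lambda)\le\rho_a\le1/2$ for all $a$ and that $\sum_am_a\le w$. Then, for a constant $C_1=C_1(d,\alpha)$,*
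$$\sum_am_a\frac{\omega_v(x_a,\rho_a)}{\rho_a\ln(1/\rho_a)}\le C_1\sqrt\Lambda\,\|v\|\,(w+\Theta).$$

*Proof.* If $\rho_a\le2^{-j}$, then $\ln(1/\rho_a)\ge j\ln2$ and $j\le J:=e^\Lambda/\ln2$. By Lemma 2.1, the left-hand side is at most
$$Cw\|v\|+C\sum_{1\le j\le J}\frac1j\sum_{Q\in\mathcal D_j}b_Q\,m(Q).\tag{2.1}$$

Fix $j$. The $M$-th largest of the numbers $m(Q)$, $Q\in\mathcal D_j$, is at most $\Theta\,2^{-j\beta/2}M^{-1/2}$ and at most $w/M$. Using the first bound for $M\le4^j$ and the second for $M>4^j$, we get
$$\sum_{Q\in\mathcal D_j}m(Q)^2\le\Theta^22^{-j\beta}(1+j\ln4)+w^24^{-j}\le Cj\,2^{-j\beta}(w+\Theta)^2.$$

Set $e_j^2=2^{-j\beta}\sum_{Q\in\mathcal D_j}b_Q^2$. By the Cauchy–Schwarz inequality, first in $Q$ and then in $j$, the second term of (2.1) is at most
$$C(w+\Theta)\sum_{j\le J}\frac{e_j}{\sqrt j}\le C(w+\Theta)\|v\|\sqrt{1+\ln J}.$$
Since $1+\ln J\le3\Lambda$, this ends the proof. ∎

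### 2.2. Unstable trajectories go through small sets.

Let $\gamma$ be a trajectory of a field $v$. A bounded Borel path $y:[0,T]\to\mathbb R^d$ is a *$\delta$-perturbation* of $\gamma$ if
$$\Big|y(t)-\gamma(0)-\int_0^tv_u(y(u))\,du\Big|\le\delta\qquad\text{for all }t\le T.$$
This allows an error on the starting point, an error on the field, and small jumps.

**Theorem 2.3 (Stable or captured).** *There is $C_0=C_0(d,\alpha)\ge1$ with the following property. Let $L\ge1$, $0<\varepsilon\le1/2$ and*
$$\delta=\tfrac12\exp\big(-\exp(C_0L^2\varepsilon^{-3})\big).$$
*Let $\gamma_1,\dots,\gamma_N$ be trajectories of a $K^\alpha$-field of length at most $L$, with weights $m_a\ge0$ of sum at most $1$.*

*Then the indices can be split into a stable group, captured groups $G_1,\dots,G_q$, and a lost group of weight at most $\varepsilon$. Each $G_l$ comes with a time $t_l$ and a family $\mathcal B_l$ of $M_l$ open balls of radius $r_l$, such that:*

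1. *$\sum_l(M_lr_l^\beta)^{1/2}\le\varepsilon$.*
2. *If $a$ is stable, every $\delta$-perturbation of $\gamma_a$ on $[0,1]$ stays within $\varepsilon$ of $\gamma_a$.*
3. *If $a\in G_l$, every $\delta$-perturbation $y$ of $\gamma_a$ on $[0,t_l]$ stays within $\varepsilon$ of $\gamma_a$. Moreover, $y(t_l)$ and $\gamma_a(t_l)$ lie in a common ball of $\mathcal B_l$.*

The essential point is that $\delta$ depends neither on the field nor on $N$.

*Proof.* Set $\Lambda=C_0L^2\varepsilon^{-3}$, so that $2\delta=\exp(-e^\Lambda)$.

*Step 1: a comparison radius.* By Carathéodory's theorem and (1.1), there is a nondecreasing solution on $[0,1]$ of
$$\rho_a(t)=2\delta+\int_0^t\omega_{v_u}(\gamma_a(u),\rho_a(u))\,du.$$
Every $\delta$-perturbation $y$ of $\gamma_a$ satisfies
$$|y(t)-\gamma_a(t)|<\rho_a(t).\tag{2.2}$$
Indeed, $|y-\gamma_a|$ is bounded by the continuous function
$$g(t)=\delta+\int_0^t\omega_{v_u}\big(\gamma_a(u),|y(u)-\gamma_a(u)|\big)\,du,$$
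and $g(0)<\rho_a(0)$. At a first time where $g=\rho_a$, the monotonicity of $\omega$ in the radius would give $g\le\rho_a-\delta$, which is absurd.

We declare $a$ stable if $\rho_a(1)\le\varepsilon$. This gives property 2. For any other index, let $T_a$ be the first time at which $\rho_a=\varepsilon$. For $C_0$ large, the chain rule gives
$$\int_0^{T_a}\frac{\omega_{v_t}(\gamma_a,\rho_a)}{\rho_a\ln(1/\rho_a)}\,dt=\Lambda-\ln\ln\frac1\varepsilon\ge\frac\Lambda2.\tag{2.3}$$

*Step 2: one capture.* Let $A$ be a set of non-stable indices, of weight $w>0$. Let $\Theta_t$ be the concentration of the family $(\gamma_a(t),\rho_a(t),m_a)$, indexed by the $a\in A$ with $T_a\ge t$. We claim that, for some $t$,
$$\Theta_t>\frac{w\sqrt\Lambda}{8C_1L}.$$
Suppose not. We may assume $\sqrt\Lambda\ge8C_1L$. Summing (2.3) with the weights $m_a$ and applying Proposition 2.2 at almost every time gives
$$\frac{w\Lambda}2\le C_1\sqrt\Lambda\,L\Big(w+\frac{w\sqrt\Lambda}{8C_1L}\Big)\le\frac{w\Lambda}4,$$
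a contradiction.

Hence, at some time $t$, there are $M$ cubes of some $\mathcal D_j$ that capture a set $G\subset A$ of weight $w'>0$, with
$$(M2^{-j\beta})^{1/2}\le\frac{8C_1L}{\sqrt\Lambda}\,\frac{w'}w.\tag{2.4}$$
Replace these cubes by the concentric open balls of radius $r=2\sqrt d\,2^{-j}$. For $a\in G$ we have $\rho_a(t)\le\min(\varepsilon,2^{-j})$, so (2.2) gives property 3.

*Step 3: iteration.* Start with all the non-stable indices. As long as the remaining weight exceeds $\varepsilon$, apply Step 2 and remove the captured set. The process stops because there are finitely many indices. The remaining ones form the lost group.

Let $w_1>\dots>w_q>\varepsilon$ be the weights before each step, and let $w_{q+1}$ be the final weight. For $l<q$ we have $(w_l-w_{l+1})/w_l\le\ln(w_l/w_{l+1})$, and for $l=q$ this ratio is at most $1$. By (2.4),
$$\sum_l(M_lr_l^\beta)^{1/2}\le\frac{CL}{\sqrt\Lambda}\Big(1+\ln\frac1\varepsilon\Big)=\frac{C}{\sqrt{C_0}}\,\varepsilon^{3/2}\Big(1+\ln\frac1\varepsilon\Big).$$
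This is at most $\varepsilon$ for $C_0$ large. ∎

## 3. Diffeomorphic approximation of generalized flows.

We say that $\eta$ *does not split atoms* if, for every atom $x$ of $\eta_0$, the conditional law of $\gamma$ given $\gamma(0)=x$ is a Dirac mass. This is automatic when $\eta_0$ has no atom. This section is devoted to the following result.

**Theorem 3.1 (Density of diffeomorphic flows).** *Let $d\ge2$ and $0<\alpha<2$. Let $(v,\eta)$ be a generalized flow for $K^\alpha$, with $\int_0^1\|v_t\|^2dt<\infty$, and suppose that $\eta$ does not split atoms. Set $\mu=\eta_0$. Then there are regular fields $v^k$, with flows $\psi^k$, such that*
$$\int_0^1\|v^k_t-v_t\|^2\,dt\to0$$
*and the law under $\mu$ of the path $t\mapsto\psi_t^k(x)$ converges weakly to $\eta$.*

**Remark 3.2.** The condition on atoms is necessary. The law of a flow gives mass $\mu(\{x\})$ to a single path starting from $x$, and tightness carries this property to the limit. The theorem also fails for $d=1$, since the construction of Example 1.1 can reverse the order of points.

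### 3.1. Rearrangement in small balls.

A Borel map $S:\mathbb R^d\to\mathbb R^d$ is *subordinate* to a family of balls if, for each $x$, either $S(x)=x$, or $x$ and $S(x)$ lie in a common ball of the family.

**Lemma 3.3.** *Let $S$ be subordinate to $M$ open balls of radius $r$, let $\nu$ be a probability measure, and let $\zeta>0$. There is a regular field of length at most $C(Mr^\beta)^{1/2}$ whose flow $\psi$ moves no point by more than $Cr$ and satisfies*
$$\nu(|\psi_1-S|>\zeta)\le\zeta.$$
*The constant $C$ does not depend on $S$, $\nu$ or $\zeta$.*

*Proof.* Suppose first that the doubled balls $B(z_i,2r)$ are disjoint, and set $U=\bigcup_iB(z_i,r)$.

We begin by approximating $S$ without regard to cost, which is classical [BG03]. By Lusin's theorem, $S$ is continuous on a compact set $F\subset U$ with $\nu(U\setminus F)\le\zeta/2$. Take a fine grid with $\nu$-negligible faces and shrink its cubes slightly. We obtain finitely many disjoint closed cubes $P_l\subset U$ that meet $F$, cover it up to mass $\zeta/2$, and satisfy $\operatorname{diam}S(P_l\cap F)\le\zeta/3$.

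Choose distinct points $y_l$, each in the same ball as $P_l$ and within $\zeta/2$ of every point of $S(P_l\cap F)$. Since $d\ge2$, a smooth isotopy compactly supported in $U$ sends the center of each $P_l$ to $y_l$. Precede it by an isotopy that shrinks each $P_l$ into a small enough neighborhood of its center. The result is the time-one map $g$ of a regular field $\sum_iu^i$, with $u^i$ supported in $B(z_i,r)$, and $\nu(|g-S|>\zeta)\le\zeta$.

We now reduce the cost. Let $\chi$ be a smooth cutoff equal to $1$ on $B_1$ and supported in the interior of $B_2$. Let $c_t$, $t\ge0$, be the flow of
$$-\sum_i(x-z_i)\,\chi\Big(\frac{x-z_i}{re^{-t}}\Big).$$
On $B(z_i,r)$, the map $c_t$ is the homothety of center $z_i$ and ratio $e^{-t}$. By (1.2), the seminorm of this field is at most $C\sqrt M(re^{-t})^{\beta/2}$. Its length on $[0,\infty)$ is thus at most $C(Mr^\beta)^{1/2}$.

The map $c_t\circ g\circ c_t^{-1}$ is generated by the field $\sum_ie^{-t}u^i(z_i+e^t(x-z_i))$, whose length is at most $e^{-t\beta/2}\sum_i\operatorname{len}(u^i)$. For $t$ large, the factorization
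$$g=c_t^{-1}\circ(c_t\circ g\circ c_t^{-1})\circ c_t$$
realizes $g$ with the required length. All the motion takes place in the doubled balls.

In the general case, take a grid of side $r$. For a cube $Q$ of this grid, let $B_Q$ be the concentric open ball of radius $r'=(1+\sqrt d)r$. Each of the given balls lies in some $B_Q$. To each $x$ with $S(x)\ne x$ we can thus assign, in a Borel way, one of at most $M$ cubes $Q(x)$ with $x,S(x)\in B_{Q(x)}$. Color the grid with $C_d$ colors so that the balls $4B_Q$ of each color are disjoint.

We treat the colors in turn. Let $\phi$ be the diffeomorphism built so far. Consider the map that sends $\phi(x)$ to $S(x)$ if $Q(x)$ has the current color and $\phi(x)\in2B_{Q(x)}$, and fixes all other points. Apply the first case to this map and to $\phi_\#\nu$, with precision $\zeta'=\min(\zeta,r')/C_d$.

Outside a set of mass $C_d\zeta'$, a point $x$ moves by at most $\zeta'$ at each stage other than its own. It therefore lies in $2B_{Q(x)}$ at its own stage, and it ends within $C_d\zeta'\le\zeta$ of $S(x)$. ∎

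### 3.2. Proof of Theorem 3.1.

Fix $0<\varepsilon\le1/2$. Let $L=\max(1,\operatorname{len}(v))$, and let $\delta$ be given by Theorem 2.3.

*Step 1: finitely many reference trajectories.* There is a Borel map $x\mapsto\gamma^x$ that pushes $\mu$ to $\eta$ and satisfies $|\gamma^x(0)-x|\le\delta/8$ almost everywhere. On atoms, it is given by the hypothesis. For the rest, take a grid of cubes of diameter $\delta/8$. In each cube, the non-atomic part of $\mu$ can be pushed onto the part of $\eta$ that starts from it, since these two measures have the same mass.

By separability, there are trajectories $\gamma_1,\dots,\gamma_N$ and disjoint Borel sets $A_1,\dots,A_N$, of total mass at least $1-\varepsilon$, such that for $x\in A_a$,
$$\|\gamma^x-\gamma_a\|_\infty\le\delta/8,\qquad|x-\gamma_a(0)|\le\delta/4.$$
We apply Theorem 2.3 to these trajectories, with $m_a=\mu(A_a)$.

*Step 2: mollification.* Let $\bar v_t$ be the mollification of $v_t$ at scale $h$. By (1.1), $\bar v$ is regular and
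$$\operatorname{Lip}(\bar v_t)\le Ch^{-\beta/2}\|v_t\|,\qquad\|\bar v_t-v_t\|_\infty\le Ch^{\alpha/2}\|v_t\|.$$
Mollifications converge in $V^\alpha$, so Lipschitz fields are dense in it. For a Lipschitz field, the mollification error is $O(h)$. Density and dominated convergence therefore give, as $h\to0$,
$$\kappa:=h+\int_0^1\|\bar v_t-v_t\|_\infty\,dt=o(h^{\alpha/2}).$$

Set $r=6\kappa h^{\beta/2}$, so that $r=o(h)$. Divide $[0,1]$ into $J=O(h^{-\beta/2})$ intervals $I$, with all the times $t_l$ among the endpoints, such that
$$\int_I\operatorname{Lip}(\bar v_t)\,dt\le1,\qquad\int_I\|\bar v_t-v_t\|_\infty\,dt\le r/6.$$
Since $er/3<r$, Grönwall's lemma gives the following property.

> (∗) A trajectory of $\bar v$ that is within $r/6$ of $\gamma_a$ at the beginning of $I$ stays at distance less than $r$ from $\gamma_a$ on $I$.

We have $J(Nr^\beta)^{1/2}\to0$ as $h\to0$. We fix $h$ so small that
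$$J(Nr^\beta)^{1/2}\le\varepsilon,\qquad r\le\varepsilon,\qquad\kappa\le\delta/4,\qquad\int_0^1\|\bar v_t-v_t\|^2dt\le\varepsilon.$$

*Step 3: the diffeomorphic flow.* We follow $\bar v$, and pause at each division time $t$ to apply Lemma 3.3. If $\phi$ is the diffeomorphism built so far, the lemma is applied with $\nu=\phi_\#\mu$, successively to the following maps.

- *Tracking* (if $t>0$). Send $\phi(x)$ to $\gamma_a(t)$ when $x\in A_a$, $a\in G_l$ with $t_l<t$, and $|\phi(x)-\gamma_a(t)|<r$.
- *Capture* (for each $l$ with $t_l=t$). Send $\phi(x)$ to $\gamma_a(t)$ when $x\in A_a$, $a\in G_l$, and these two points lie in a common ball of $\mathcal B_l$.

All other points are fixed. These maps are well defined and Borel because $\phi$ is a diffeomorphism. The first is subordinate to $N$ balls of radius $r$, and the second to $\mathcal B_l$. By Step 2 and property 1, the total length of the rearrangements is at most $C\varepsilon$. We perform them with a precision $\zeta$ such that
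$$(J+q)\zeta\le\min(\varepsilon,\ \delta/4,\ r/6).$$

Discard the points outside $\bigcup_aA_a$, the sets $A_a$ of the lost group, and the exceptional sets of the rearrangements. Their total mass is at most $3\varepsilon$.

Let $x\in A_a$ be a remaining point. Consider its path in the time of $v$, so that the pauses appear as jumps. Until its capture, or until time $1$ if $a$ is stable, this path is a $\delta$-perturbation of $\gamma_a$. Indeed, the initial error, the error on the field and the sum of the jumps are each at most $\delta/4$. The path therefore stays within $\varepsilon$ of $\gamma_a$.

If $a\in G_l$, property 3 shows that the capture applies to $x$. After all the rearrangements at time $t_l$, the point is within $r/6$ of $\gamma_a(t_l)$. By (∗) and induction, each later tracking map applies to it and restores this precision.

Finally, $r_l\le\varepsilon^{2/\beta}\le\varepsilon$, so each rearrangement moves points by at most $C\varepsilon$ while it is performed. The point thus stays within $C\varepsilon$ of $\gamma^x$, including during the pauses.

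*Step 4: time parametrization.* Give the pauses a total duration $\varepsilon$, shared in proportion to the length bounds of Lemma 3.3. By (N2), they can be run with seminorm at most $C$. We obtain a regular field
$$v^\varepsilon_t=\vartheta'(t)\,\bar v_{\vartheta(t)}+g_t,\qquad\int_0^1\|g_t\|^2dt\le C\varepsilon,$$
where $\vartheta:[0,1]\to[0,1]$ has slope $0$ during the pauses and $1/(1-\varepsilon)$ elsewhere. In particular, $|\vartheta(t)-t|\le2\varepsilon$.

The operators $f\mapsto\vartheta'\,f\circ\vartheta$ have norm at most $\sqrt2$ on $L^2([0,1],V^\alpha/\mathbb R^d)$. As $\varepsilon\to0$, they converge to the identity on continuous functions, and hence on all functions. It follows that $\int_0^1\|v_t^\varepsilon-v_t\|^2dt\to0$.

By Step 3, $\sup_t|\psi^\varepsilon_t(x)-\gamma^x(\vartheta(t))|\le C\varepsilon$ outside a set of mass $3\varepsilon$. The law of $\gamma^x$ is $\eta$, and $\gamma\circ\vartheta\to\gamma$ uniformly for each continuous path $\gamma$. The laws therefore converge to $\eta$. ∎

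### 3.3. Collisions do not lower the optimal value.

For a compactly supported probability measure $\mu$ and a loss $\mathcal L\ge0$ on probability measures with finite first moment, define
$$\mathcal E(\mu)=\inf\big\{\operatorname{len}(v)^2+\mathcal L(\eta_1)\ :\ (v,\eta)\text{ a generalized flow for }K^\alpha,\ \eta_0=\mu\big\}.\tag{3.1}$$

**Corollary 3.4.** *If $\mu$ has no atom and $\mathcal L$ is continuous for $W_1$, then $\mathcal E(\mu)$ is the infimum over flows of regular fields. The same holds for $E(X)$ if the points of $X$ are distinct and the loss is continuous on $(\mathbb R^d)^n$.*

*Proof.* Apply (N2) and Theorem 3.1 to a generalized flow. The lengths converge, and $\psi^k_{1\#}\mu\to\eta_1$ weakly. By (1.3), the supports of these measures have bounded diameter, so the convergence holds in $W_1$.

For a cloud, take for $\eta$ the uniform measure on its $n$ trajectories. Since the starting points are distinct, convergence of the laws implies convergence of each trajectory. ∎

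## 4. Sliced Energy Distance, uniformly in the number of points.

From now on $\alpha=1$. We prove the following theorem, in which either slicing measure may be the uniform one.

**Theorem 4.1 (Uniform stability).** *Let $d\ge2$ and $R,L\ge1$. There is $C=C(d,R,L)$ with the following property. Let $0<\varepsilon\le1/2$, $n\ge1$ and $X,X'\in(B_R)^n$, and suppose that*
$$\max\big(|X-X'|_1,\ \operatorname{err}(\sigma),\ \operatorname{err}(\sigma')\big)\le\exp\big(-\exp(C\varepsilon^{-3})\big).$$
*Then, for every $Y$ with $d_\sigma(X,Y)\le L$, there is $Y'$ such that*
$$d_{\sigma'}(X',Y')\le d_\sigma(X,Y)+\varepsilon,\qquad|Y-Y'|_1\le\varepsilon.$$

**Example 4.2 (Degeneracy of sliced kernels).** Given $\theta_1,\dots,\theta_P$, choose vectors $u_p\perp\theta_p$ with distinct subset sums, and a unit vector $e$. The momentum
$$\Gamma=e\,(\delta_0-\delta_{u_1})\star\dots\star(\delta_0-\delta_{u_P})$$
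has zero projection on each slice. Hence $|\Gamma|_{K_\sigma}=0$, while $|\Gamma|_K>0$. Theorem 4.1 therefore cannot come from a relative comparison of the kernel matrices on all $n$ points.

### 4.1. A fixed number of points.

We will compare the kernels only on a bounded number of points. These points may collide, so the comparison must not depend on their separation.

**Lemma 4.3.** *For every momentum $\Gamma$ carried by at most $N$ points,*
$$\big|\,|\Gamma|_{K_\sigma}^2-|\Gamma|_K^2\,\big|\le CN^3\sqrt{\operatorname{err}(\sigma)}\ |\Gamma|_K^2.$$
*In particular, if $CN^3\sqrt{\operatorname{err}(\sigma)}\le\varepsilon\le1/2$, then $\|\cdot\|_{K_\sigma,F}$ and $\|\cdot\|_{K,F}$ agree within a factor $1+\varepsilon$ on every set $F$ of at most $N$ points.*

*Proof.* Let $\tau=\operatorname{err}(\sigma)$. The function $-K_\sigma$ is convex and $1$-homogene.ous. At a unit vector $x$ where it is differentiable, its gradient $g$ satisfies $g\cdot x\ge1-\tau$ and $|g|\le1+\tau$. Hence $|g-x|^2\le5\tau$, and $D=K_\sigma-K$ is $\sqrt{5\tau}$-Lipschitz.

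Merge coincident points, and take a minimum spanning tree of the support of $\Gamma$. Removing an edge $f=(x_f,y_f)$ of length $r_f$ splits the support into two sets at distance at least $r_f$ from each other. Let $A_f$ be the one containing $x_f$, and set $q_f=\Gamma(A_f)$. Then
$$\Gamma=\sum_fq_f(\delta_{x_f}-\delta_{y_f}).$$
The double difference of $D$ along two edges $f,f'$ is at most $2\sqrt{5\tau}\min(r_f,r_{f'})$ in absolute value. Therefore
$$\big|\,|\Gamma|_{K_\sigma}^2-|\Gamma|_K^2\,\big|\le2\sqrt{5\tau}\,\Big(\sum_f|q_f|\sqrt{r_f}\Big)^2.\tag{4.1}$$

Mollify, at radius $r_f/4$, the indicator of the $r_f/4$-neighborhood of $A_f$. The resulting function $\chi$ equals $1$ on $A_f$ and $0$ on the rest of the support. Testing $\Gamma$ against $\chi\,q_f/|q_f|$ and using (1.2) gives $|q_f|\le C\sqrt{N/r_f}\,|\Gamma|_K$. There are fewer than $N$ edges, so (4.1) proves the first claim. The second follows from the definition of the seminorms. ∎

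### 4.2. Rearrangement with sliced fields.

A field built from finitely many slices cannot be localized in a ball. We instead collapse the balls and run the same field backwards, which cancels its effect on the other points.

**Lemma 4.4.** *Let $\operatorname{err}(\sigma)\le1/2$, and consider $M$ balls of radius $r$. Let $X,X'\in(\mathbb R^d)^n$ be such that, for each $i$, either $x_i=x_i'$ or both points lie in one of these balls. Then $d_\sigma(X,X')\le C\sqrt{Mr}$.*

*Proof.* Let $\Sigma=\int\theta\theta^T\,d\sigma$. By Jensen's inequality, $\Sigma\succeq c\,\mathrm{Id}$ with $c=(2c_d)^{-2}$. Set $r_t=re^{-ct}$. Given centers $z_1(t),\dots,z_M(t)$, define
$$U_{\theta,t}=\bigcup_l\big[\theta\cdot z_l(t)-r_t,\ \theta\cdot z_l(t)+r_t\big],\qquad w_t(x)=-\int\theta\,\Big(\int_0^{\theta\cdot x}\mathbf 1_{U_{\theta,t}}(u)\,du\Big)\,d\sigma(\theta).$$
Let the centers start from those of the balls and solve $\dot z_l=w_t(z_l)$. The right-hand side is bounded and continuous in $(t,z_1,\dots,z_M)$, so a global solution exists.

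The field $w_t$ is $1$-Lipschitz and bounded by $2Mr_t$. Its flow is therefore unique and has a limit as $t\to\infty$. On $B(z_l(t),r_t)$ we have
$$w_t(x)-w_t(z_l(t))=-\Sigma\,(x-z_l(t)).$$
A point $x$ of the $l$-th ball thus follows $z_l(t)+e^{-t\Sigma}(x-z_l(0))$, which remains in $B(z_l(t),r_t)$. Each ball collapses to a point, so $X$ and $X'$ have the same limit $Z$.

It remains to bound the length. For a momentum $\Gamma=\sum_ip_i\delta_{y_i}$, let $F_\theta(u)=\sum_{\theta\cdot y_i>u}p_i$. Since $\sum_ip_i=0$,
$$|\Gamma|_{K_\sigma}^2=2c_d\iint|F_\theta(u)|^2\,du\,d\sigma,\qquad\sum_ip_i\cdot w_t(y_i)=-\int\!\!\int_{U_{\theta,t}}\theta\cdot F_\theta(u)\,du\,d\sigma.$$
The Cauchy–Schwarz inequality gives $\|w_t\|_{K_\sigma}\le\sqrt{Mr_t/c_d}$. Integrating in time and reparametrizing $[0,\infty)$ by $[0,1)$, we find that $d_\sigma(X,Z)$ and $d_\sigma(X',Z)$ are at most $C\sqrt{Mr}$. ∎

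### 4.3. Proof of Theorem 4.1.

In this proof, constants depend on $d$, $R$ and $L$. It suffices to obtain the conclusion with $C\varepsilon$ in place of $\varepsilon$. Let $\delta\le\varepsilon$ be given by Theorem 2.3 for the length $3L$. We set
$$R_1=(\sqrt R+10L)^2,\qquad\tau=\delta^{12d+2}/C_2,$$
where the constant $C_2\ge4$ is chosen below. We assume that $|X-X'|_1$, $\operatorname{err}(\sigma)$ and $\operatorname{err}(\sigma')$ are at most $\tau$. This has the required form, since $\tau\ge\exp(-\exp(C\varepsilon^{-3}))$.

Choose a $K_\sigma$-field $u$ and trajectories from $X$ to $Y$, with $\operatorname{len}(u)\le d_\sigma(X,Y)+\varepsilon\le2L$. By (N1), we may suppose that $u_t(0)=0$. This translates $Y$, and we translate $Y'$ back at no cost. All the fields $u$, $v$ and $\tilde v$ below vanish at $0$ and have length at most $5L$. By (1.3), their trajectories starting from $B_R$ remain in $B_{R_1}$.

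*Step 1: representatives.* Take a grid of cubes of diameter $\delta/4$. Group the indices $i$ according to the pair of cubes containing $x_i$ and $y_i$. This gives $N\le C\delta^{-2d}$ classes. Let $m_a$ be the proportion of indices in class $a$, and let $\gamma_a$ be the trajectory of one of them. For $i$ in class $a$,
$$|x_i-\gamma_a(0)|\le\delta/4,\qquad|y_i-\gamma_a(1)|\le\delta/4.\tag{4.2}$$

Let $\mathcal N\ni0$ be an $h$-net of $B_{R_1}$ with $O(h^{-d})$ points, where $h=(\delta/(60L))^2$. The set
$$F_t=\mathcal N\cup\{\gamma_1(t),\dots,\gamma_N(t)\}$$
has at most $C\delta^{-2d}$ points. For $C_2$ large, Lemma 4.3 applies on $F_t$ with the factor $1+\varepsilon$, both for $\sigma$ and for $\sigma'$.

*Step 2: changing the kernel.* Let $v_t$ be the minimal $K$-extension of $u_t|_{F_t}$, and let $\tilde v_t$ be its minimal $K_{\sigma'}$-extension. Then
$$\|v_t\|\le(1+\varepsilon)\|u_t\|_{K_\sigma},\qquad\|\tilde v_t\|_{K_{\sigma'}}\le(1+\varepsilon)\|v_t\|.$$
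In particular, $\operatorname{len}(v)\le3L$ and $\operatorname{len}(\tilde v)\le5L$. Each $\gamma_a$ is an exact trajectory of both fields. Since the two fields agree on $\mathcal N$, (1.1) gives
$$\int_0^1\sup_{B_{R_1}}|\tilde v_t-v_t|\,dt\le5\sqrt h\,\operatorname{len}(v)\le\delta/4.\tag{4.3}$$
We apply Theorem 2.3 to $v$ and to the weighted family $(\gamma_a,m_a)$.

*Step 3: moving $X'$.* Choose a trajectory of $\tilde v$ from each $x_i'$. Call $i$ *good* if $|x_i-x_i'|\le\delta/4$ and its class is not lost. By Markov's inequality, the proportion of other indices is at most $4\tau/\delta+\varepsilon\le2\varepsilon$.

By (4.2) and (4.3), the trajectory of a good index in class $a$ is a $\delta$-perturbation of $\gamma_a$. If $a\in G_l$, we move this point to $\gamma_a(t_l)$ at time $t_l$, and let it follow $\gamma_a$ afterwards. All other points keep their chosen trajectories. Let $Y'$ be the final configuration.

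Between the times $t_l$, every point follows $\tilde v$. By property 3 of Theorem 2.3, the moves associated with $G_l$ satisfy the hypothesis of Lemma 4.4 for $\mathcal B_l$. The triangle inequality gives
$$d_{\sigma'}(X',Y')\le\operatorname{len}(\tilde v)+C\sum_l\sqrt{M_lr_l}\le d_\sigma(X,Y)+C\varepsilon.$$

A good index in class $a$ ends within $\varepsilon$ of $\gamma_a(1)$, hence within $2\varepsilon$ of $y_i$. For the other indices, $y_i$ and $y_i'$ both lie in $B_{R_1}$. Therefore $|Y-Y'|_1\le2\varepsilon+4R_1\varepsilon$. ∎

### 4.4. Use with a loss.

We say that a loss is $\lambda$-Lipschitz if $|\mathcal L(Y)-\mathcal L(Y')|\le\lambda|Y-Y'|_1$. Examples are the ED loss, the $W_1$ and sliced $W_1$ distances to a target, and the mean distance to target landmarks, each multiplied by an arbitrary weight.

**Corollary 4.5 (A number of slices independent of $n$).** *Let $d\ge2$ and $R,\lambda\ge1$. Let $\sigma_P$ be the empirical measure of $P$ independent uniform directions. There is $C=C(d,R,\lambda)$ such that, for $P\ge C$, with probability at least $1-4c_dP^{-1/4}$,*
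$$\sup\,|E_{\sigma_P}(X)-E(X)|\le C(\ln\ln P)^{-1/3}.$$
*The supremum is over all $n$, all $X\in(B_R)^n$, and all $\lambda$-Lipschitz losses $\mathcal L\ge0$ with $\mathcal L(X)\le\lambda$.*

*Proof.* Let $\xi_p$ be independent random signs. Symmetrization and the contraction principle [LT91, Theorem 4.12] give
$$\mathbb E\operatorname{err}(\sigma_P)\le4c_d\,\mathbb E\Big|\frac1P\sum_p\xi_p\theta_p\Big|\le\frac{4c_d}{\sqrt P}.$$
By Markov's inequality, $\operatorname{err}(\sigma_P)\le P^{-1/4}$ with the stated probability.

Both optimal values are at most $\lambda$, so in each problem we may restrict to endpoints at distance at most $L=\sqrt\lambda$ from $X$. Apply Theorem 4.1 in both directions, with $X'=X$ and $\varepsilon=C(\ln\ln P)^{-1/3}$. Each competitor for one problem gives a competitor for the other whose cost is larger by at most $2L\varepsilon+\varepsilon^2+\lambda\varepsilon$. ∎

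The same proof compares the registered clouds. A nearly optimal endpoint for either problem is close, in $|\cdot|_1$, to a nearly optimal endpoint for the other.

## 5. The limit of large point clouds.

We write $\mu_X=\frac1n\sum_i\delta_{x_i}$. A loss on measures defines a loss on clouds by $Y\mapsto\mathcal L(\mu_Y)$.

**Theorem 5.1.** *Let $d\ge2$, and let $\mathcal L\ge0$ be Lipschitz for $W_1$. Let $X_n\in(B_R)^n$ be such that $\mu_{X_n}\to\mu$ weakly, and suppose that $\operatorname{err}(\sigma_n)\to0$, at any rate. Then:*

1. *$E_{\sigma_n}(X_n)\to\mathcal E(\mu)$, where $\mathcal E$ is defined by (3.1) with $\alpha=1$.*
2. *If $Y_n$ is optimal for $E_{\sigma_n}(X_n)$ up to $o(1)$, every weak limit point of $\mu_{Y_n}$ is the final measure of a minimizer of (3.1).*
3. *If $\mu$ has no atom, the limit in 1 is the infimum over flows of diffeomorphisms.*

*Proof. Upper bound.* Let $(v,\eta)$ be a generalized flow with $\eta_0=\mu$. Draw $n$ independent trajectories from $\eta$, with endpoints $X_n^0$ and $Y_n^0$. The supports are bounded by (1.3). Almost surely, the two empirical measures therefore converge in $W_1$ to $\mu$ and $\eta_1$.

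By Birkhoff's theorem, we can relabel the trajectories so that
$$|X_n^0-X_n|_1=W_1(\mu_{X_n^0},\mu_{X_n})\to0.$$
Theorem 4.1 gives $Y_n'$ with $d_{\sigma_n}(X_n,Y_n')\le\operatorname{len}(v)+o(1)$ and $|Y_n'-Y_n^0|_1\to0$. Hence $\limsup E_{\sigma_n}(X_n)\le\mathcal E(\mu)$.

*Lower bound.* Let $Y_n$ be optimal up to $o(1)$. The distances $d_{\sigma_n}(X_n,Y_n)$ are bounded. From any subsequence, extract one along which they converge to some $\ell$. By (N1) and (N2), there are $K_{\sigma_n}$-fields $u^n$ with
$$u^n_t(0)=0,\qquad\|u_t^n\|_{K_{\sigma_n}}\le\ell+o(1),$$
that carry $X_n$ to a translate $Y_n-b_n$.

By (1.1), these fields are uniformly Hölder and locally bounded. After a diagonal extraction, $t\mapsto u^n_t(x)$ converges weakly-$*$ in $L^\infty$ for each $x\in\mathbb Q^d$. Call the limit $v_t(x)$.

For each momentum with rational points and coefficients, we have $|\Gamma|_{K_{\sigma_n}}\to|\Gamma|_K$. Hence $|\sum_ip_i\cdot v_t(x_i)|\le\ell\,|\Gamma|_K$ for almost every $t$. There are countably many such momenta, so $v_t$ extends by continuity to a field with $\|v_t\|\le\ell$ almost everywhere.

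The trajectories are uniformly bounded and uniformly Lipschitz in time. Along a further subsequence, their empirical laws converge to a measure $\eta$ with $\eta_0=\mu$. Each $\gamma$ in the support of $\eta$ is a uniform limit of trajectories $\gamma^n$ of $u^n$. Approximating $\gamma$ by step functions with rational values and using the uniform Hölder bound, we get
$$\int_0^tu^n_{t'}(\gamma^n(t'))\,dt'\longrightarrow\int_0^tv_{t'}(\gamma(t'))\,dt'.$$
Thus $(v,\eta)$ is a generalized flow of length at most $\ell$.

Let $\nu_n$ be the translate of $\eta_1$ by $b_n$. Translations are free, so $\ell^2+\mathcal L(\nu_n)\ge\mathcal E(\mu)$. Since $W_1(\mu_{Y_n},\nu_n)\to0$, the lower bound follows. This proves 1.

If $\mu_{Y_n}$ converges weakly along the initial subsequence, then $b_n$ is bounded, and we may assume that it converges to some $b$. Adding a uniform translation at velocity $b$ to $(v,\eta)$ gives a generalized flow that ends at the limit measure. By 1, its cost is at most $\mathcal E(\mu)$. This proves 2. Statement 3 is Corollary 3.4. ∎
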